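# Worst-Case Singular Values in the Smoothing of Sugeno Controllers with Free Knots

Claude

*Autonomous unpublished manuscript*

**Abstract** — A Sugeno controller with $d$ inputs and $n$ membership functions per input can be tuned by least squares with an $H^k$ penalty. Burger, Haslinger and Bodenhofer analyzed this method for one input and knots at least $\epsilon$ apart. They left open the limit $\epsilon\to0$ and the estimation of the singular values for several inputs. We treat both questions for B-splines of order greater than $k$ and, if $k=1$, for trapezoids.

For large $n$, $j\le n^d/2$ and $\epsilon\le 1/(8n)$, we determine up to constant factors how small the $j$-th smallest singular value of the penalty matrix can be. If $2k=d$, its infimum over all knots is positive and of order $(j/n^d)^{1+1/d}$, although $H^k$ contains unbounded functions. For two inputs and triangular or trapezoidal membership functions, the infimum of the smallest singular value is asymptotic to $\frac34\zeta^2n^{-3}$, where $\zeta$ is the first positive zero of the Bessel function $J_{-1/3}$.

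If $2k>d$, a least squares solution exists and the noise decays fast enough, then $\epsilon$ may tend to zero together with the regularization parameter. If $2k\le d$ and there is at least one free knot per input (at least three trapezoids), we construct exact data for which every such parameter choice fails.

**Key words** — *fuzzy control, free knots, smoothing, singular values, discrete Sobolev inequalities, ill-posed problems.*

## 1 Introduction

Fitting a Sugeno controller to data means choosing both the consequents of the rules and the knots of the membership functions. The problem is ill-posed, because knots can coalesce while coefficients grow. A standard remedy in spline approximation is to penalize a Sobolev norm of the output and to keep the knots apart [15]. This paper determines how much stability the penalty provides by itself and how much is due to the separation.

### 1.1 Smoothing and Knot Separation

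Burger, Haslinger and Bodenhofer [5] (see also [6]) studied the method for one input, trapezoidal membership functions and the $H^1$ norm. The penalty is a quadratic form $\alpha^TS(\mathbf t)\alpha$ in the coefficients $\alpha$, with a matrix depending on the knots $\mathbf t$. Their Lemma 3.2 bounds its smallest eigenvalue for separated knots. Their Theorem 3.5 deduces convergence for a fixed separation $\epsilon$.

They point out two limitations. First, their bound on the coefficients is lost as $\epsilon\to0$, and the convergence result with it. Second, for several inputs they have no estimate of the singular values for arbitrary knots [5, Sections 3 and 5]. Uniform lower bounds of this kind are also needed in recent work on free-knot tensor product splines [12].

### 1.2 Known Eigenvalue Estimates

The closest results concern finite element stiffness matrices. Extending work of Bank and Scott [2], Kamenski, Huang and Xu [11, Lemma 5.1] proved
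$$\lambda_{\min}\ \ge\ \frac{c}{N\,\bigl(1+\log(|\bar K|/|K_{\min}|)\bigr)}\tag{1.1}$$
for the Dirichlet problem on any planar mesh of $N$ triangles. Here $|\bar K|$ and $|K_{\min}|$ are the mean and the least area. Bounds in higher dimensions and refinements are given in [11, 10]. All of them tend to zero when a part of the mesh collapses. The usual discrete Sobolev inequality [4] has the same defect, since it contains the logarithm of the mesh size.

For higher eigenvalues there are the classical estimates for weighted embeddings of $H^k$. They are due to Birman, Solomyak and Rozenblum for $2k\ne d$ (see [3]) and to Solomyak [16] for $2k=d$. Only for $2k>d$ are they independent of the concentration of the weight.

### 1.3 Sharp Bounds for Arbitrary Knots

Consider B-splines of order greater than $k$, or trapezoids with $k=1$. Let $N=n^d$ be the number of rules. Let $\Lambda_j(n,\epsilon)$ be the infimum of the $j$-th smallest singular value of $S(\mathbf t)$ over all knots with separation $\epsilon$. For large $n$, $j\le N/2$ and $0\le\epsilon\le1/(8n)$, we show that $\Lambda_j(n,\epsilon)$ has the exact order
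$$
\Phi_j(n,\epsilon):=\begin{cases}
j^{2k/d}/N & \text{if } 2k>d,\\[2mm]
\dfrac jN\,\max\Bigl\{\Bigl(\dfrac jN\Bigr)^{1/d},\ \dfrac1{\log(1/(n\epsilon))}\Bigr\} & \text{if } 2k=d,\\[3mm]
\epsilon^{\,d-2k}\,(j/N)^{2k/d} & \text{if } 2k<d .
\end{cases}\tag{1.2}
$$
For $\epsilon=0$ the reciprocal logarithm is read as zero.

The lower bounds in the first and third lines, and the logarithmic one, are spline versions of the estimates in Section 1.2. The new feature is the other term in the second line. It says that the logarithmic loss seen in (1.1) stops at $n/j^{1/d}$, however the knots degenerate. This follows from a Hölder estimate that holds for arbitrary membership functions in $H^k$.

For two inputs and triangular or trapezoidal membership functions we also find the constant:
$$\lim_{n\to\infty}n^3\Lambda_1(n,0)=\tfrac34\zeta^2=2.612\ldots\tag{1.3}$$
To our knowledge, neither (1.3) nor the exponent $1+1/d$ has been obtained before.

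A uniform bound on the coefficients turns out not to be enough for convergence. It holds for $2k\ge d$, but a general convergence theorem with $\epsilon\to0$ holds only for $2k>d$.

### 1.4 Organization of the paper

Section 2 contains the definitions and a bound for the coefficients. In Section 3 we prove (1.2), and in Section 4 we prove (1.3). Section 5 treats convergence as the separation vanishes. Section 6 lists what remains open.

## 2 Smoothing of Sugeno Controllers

### 2.1 Basic definitions

Fix integers $d,k\ge1$ and put $\Omega=(0,1)^d$. We write $\|\cdot\|_0$ for the $L_2$ norm and
$$\|u\|_k^2=\sum_{|\nu|\le k}\|\partial^\nu u\|_0^2 .$$

**Definition 2.1.** We consider two families of membership functions $b_1,\dots,b_n$ on $[0,1]$, where $n\ge r$.

**(B)** The normalized B-splines of order $r\ge k+1$ with knots $0=t_0<t_1<\dots<t_{n-r+1}=1$, the end knots being $r$-fold. For $r=2$ these are the triangular membership functions.

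**(T)** The trapezoids with knots $0=t_0<t_1<\dots<t_{2n-1}=1$. The continuous function $b_i$ equals one on the *plateau* $[t_{2i-2},t_{2i-1}]$ and vanishes on the other plateaus. It is affine on each of the remaining knot intervals, called *ramps*. In this case $k=1$ and $r=2$.

Both families form a partition of unity. They are also locally linearly independent: the functions that do not vanish identically on an open interval are independent there [7].

Each input $a=1,\dots,d$ has its own knot sequence, and $\mathbf t$ denotes the collection of all $d$ sequences. With product inference and constant consequents, the controller is
$$s(x)=\sum_{\mathbf i\in\{1,\dots,n\}^d}\alpha_{\mathbf i}\,b^1_{i_1}(x_1)\cdots b^d_{i_d}(x_d).\tag{2.1}$$
For fixed knots these functions form a space $V$ of dimension $N=n^d$. Let $T_\epsilon$ be the set of all $\mathbf t$ whose knot intervals have length at least $\epsilon$. Thus $T_0$ consists of all strictly increasing sequences.

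Given data $(x_i,y_i)\in\bar\Omega\times\mathbf R$, $i=1,\dots,m$, and $\beta,\epsilon>0$, the smoothing method solves
$$\sum_{i=1}^m\bigl(y_i-s(x_i)\bigr)^2+\beta\|s\|_k^2=\min_{\alpha\in\mathbf R^N,\ \mathbf t\in T_\epsilon}.\tag{2.2}$$
The *smoothing matrix* $S(\mathbf t)$ is the symmetric matrix with $\|s\|_k^2=\alpha^TS(\mathbf t)\alpha$. It is positive definite, so its singular values are its eigenvalues $\lambda_1\le\dots\le\lambda_N$. We put
$$\Lambda_j(n,\epsilon)=\inf_{\mathbf t\in T_\epsilon}\lambda_j(S(\mathbf t)).$$
Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$, depend only on $d,k,r$.

**Example 2.2.** In case (B) with $n>r$, let the first interior knot equal $h$ on every axis. The controller $s=\prod_a(1-x_a/h)_+^{r-1}$ has $|\alpha|=1$ and $\|s\|_k^2\asymp h^{d-2k}$. Hence $\Lambda_1(n,0)=0$ if $2k<d$. If $2k=d$, a single shrinking bump has bounded cost, and the question is what can be gained by combining many scales.

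### 2.2 Coefficients and cell averages

The knots divide $\Omega$ into at most $(2n)^d$ boxes. Let $w$ equal $1/|K|$ on each such box $K$. Then
$$\int_\Omega w\le 2^dN,\qquad\text{and}\qquad w\le\epsilon^{-d}\quad\text{if }\mathbf t\in T_\epsilon,\ \epsilon>0.\tag{2.3}$$

**Lemma 2.3.** *Every controller satisfies $|\alpha|^2\le C\int_\Omega ws^2$.*

*Proof.* First let $d=1$. In case (T), $\alpha_i$ is the mean of $s$ over the $i$-th plateau, which we call $I_i$. In case (B), let $I_i$ be a longest knot interval in the support of $b_i$, and let $z$ be its midpoint. The de Boor–Fix formula [8] reads
$$\alpha_i=\sum_{\nu=0}^{r-1}(-1)^{r-1-\nu}\chi_i^{(r-1-\nu)}(z)\,s^{(\nu)}(z),\qquad \chi_i(z)=\frac1{(r-1)!}\prod_\theta(\theta-z),$$
where $\theta$ runs through the $r-1$ inner knots of $b_i$. We have $|\chi_i^{(r-1-\nu)}(z)|\le C|I_i|^\nu$. Equivalence of norms on polynomials therefore gives $\alpha_i^2\le C|I_i|^{-1}\int_{I_i}s^2$.

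In both cases it follows that $\alpha_i=\int g_is$, where $g_i$ is supported in $I_i$ and $\|g_i\|_0^2\le C/|I_i|$. Each knot interval occurs as $I_i$ at most $r$ times. For general $d$, apply the Cauchy–Schwarz inequality to the tensor products of the $g_i$ and sum. □

## 3 Singular Values of the Smoothing Matrix

### 3.1 A Hölder estimate in the critical case

A function of finite tensor rank in $H^1(\Omega)$ has factors in $H^1(0,1)$ and is therefore continuous (see [1, Lemma 3.1]). We need a quantitative statement that is uniform in the factors. As in the Bernstein inequalities of nonlinear approximation [9], the constant will depend only on the number of functions used.

**Theorem 3.1 (Hölder estimate).** *Let $2k=d$, and let $V_1,\dots,V_d$ be any $n$-dimensional subspaces of $H^k(0,1)$. There are increasing homeomorphisms $\tau_1,\dots,\tau_d$ of $[0,1]$ such that every $u\in V_1\otimes\dots\otimes V_d$ satisfies*
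$$|u(x)-u(x')|^2\le Cn\,\|u\|_k^2\sum_{a=1}^d|\tau_a(x_a)-\tau_a(x'_a)|\qquad(x,x'\in\bar\Omega).\tag{3.1}$$
*In particular $\|u\|_\infty^2\le Cn\|u\|_k^2$. The constants depend only on $d$.*

*Proof.* Choose a basis $\psi_{a,i}$ of $V_a$ that is orthonormal in $L_2$ and orthogonal in $H^k$. Define $\omega_{a,i}\ge1$ by $\|\psi_{a,i}\|_k=\omega_{a,i}^k$.

Let $R\ge1$, and let $v$ be a combination of those $\psi_{a,i}$ with $\omega_{a,i}\le R$. The interpolation inequality gives
$$\|v'\|_0\le C\|v\|_0^{1-1/k}\|v\|_k^{1/k}\le CR\|v\|_0 .$$
Hence $\|v\|_\infty^2\le\|v\|_0^2+2\|v\|_0\|v'\|_0\le CR\|v\|_0^2$. Consequently
$$\|\psi_{a,i}'\|_0\le C\omega_{a,i},\qquad \sum_{i:\ \omega_{a,i}\le R}\psi_{a,i}(z)^2\le CR\quad(0\le z\le1).\tag{3.2}$$

The function $1+\sum_i|\psi_{a,i}\psi'_{a,i}|/\omega_{a,i}$ has integral at most $Cn$. Let $\tau_a$ be its primitive, normalized by $\tau_a(0)=0$ and $\tau_a(1)=1$. For real $p,q$ we have $(p-q)^2\le2\bigl|\,p|p|-q|q|\,\bigr|$. Since $(\psi|\psi|)'=2|\psi|\psi'$, it follows that
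$$\sum_i\frac{|\psi_{a,i}(z)-\psi_{a,i}(z')|^2}{\omega_{a,i}}\le Cn\,|\tau_a(z)-\tau_a(z')|.\tag{3.3}$$

Write $u=\sum_{\mathbf i}c_{\mathbf i}\bigotimes_a\psi_{a,i_a}$ and $\omega_{\mathbf i}=\max_a\omega_{a,i_a}$. As $d=2k$,
$$\sum_{\mathbf i}c_{\mathbf i}^2\,\omega_{\mathbf i}^d\le\sum_{a=1}^d\sum_{\nu=0}^k\|\partial_a^\nu u\|_0^2\le d\,\|u\|_k^2 .$$
Suppose that $x$ and $x'$ differ only in the first coordinate. By the Cauchy–Schwarz inequality,
$$|u(x)-u(x')|^2\le d\,\|u\|_k^2\sum_{i_1}|\psi_{1,i_1}(x_1)-\psi_{1,i_1}(x_1')|^2\sum_{i_2,\dots,i_d}\omega_{\mathbf i}^{-d}\prod_{a\ge2}\psi_{a,i_a}(x_a)^2 .$$
Put $\omega=\omega_{1,i_1}$ and group the inner sum according to $2^l\omega\le\omega_{\mathbf i}<2^{l+1}\omega$. By (3.2), it is at most
$$\sum_{l\ge0}(2^l\omega)^{-d}\,(C2^{l+1}\omega)^{d-1}\le C/\omega .$$
Now (3.3) gives (3.1) for this pair of points. The general case follows by changing one coordinate at a time. The last assertion follows because $|u(x')|\le\|u\|_0$ at some point $x'$. □

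### 3.2 Lower bounds

The next lemma converts pointwise estimates on a subspace into eigenvalue estimates.

**Lemma 3.2.** *Let $1\le j\le N$, and let $W\subset V$ have codimension at most $j/2$. Suppose that a linear map $P:W\to C(\bar\Omega)$ satisfies*
$$\|Pu\|_\infty^2\le A\|u\|_k^2,\qquad\int_\Omega w\,(u-Pu)^2\le B\|u\|_k^2\qquad(u\in W).$$
*Then $1/\lambda_j\le C(NA/j+B)$.*

*Proof.* The controllers belonging to the first $j$ eigenvectors span a space whose intersection with $W$ has dimension $q\ge j/2$. Take an $H^k$-orthonormal basis $u_1,\dots,u_q$ of the intersection. Each $u_i$ has a coefficient vector of squared length at least $1/\lambda_j$. Bessel's inequality gives $\sum_i(Pu_i)(x)^2\le A$ for every $x$. By Lemma 2.3 and (2.3),
$$q/\lambda_j\le C\sum_i\int_\Omega wu_i^2\le C(NA+qB).\qquad\square$$

**Theorem 3.3 (Lower bound).** *For both families, all $n\ge r$, $1\le j\le N$ and $0\le\epsilon\le1/(8n)$, we have $\Lambda_j(n,\epsilon)\ge c\,\Phi_j(n,\epsilon)$.*

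*Proof.* We begin with the bound for $2k=d$ that does not involve $\epsilon$. For $j\ge2$, put $J=\lfloor(j/2)^{1/d}\rfloor$. Divide axis $a$ into $J$ intervals on each of which $\tau_a$ increases by $1/J$. Choose a point in each of the resulting $J^d$ boxes, and let $W$ consist of the controllers vanishing at these points. For $j=1$, let $W=V$.

By Theorem 3.1, Lemma 3.2 applies with $Pu=u$, $A=Cnj^{-1/d}$ and $B=0$. Hence
$$\lambda_j\ge c\,(j/N)^{1+1/d}.\tag{3.4}$$

The other bounds follow from a standard splitting of frequencies. Fix a bounded linear extension operator from $H^k(\Omega)$ to the $H^k$ functions of period $3$. The Fourier coefficients of the extension satisfy
$$\sum_{\nu\in\mathbf Z^d}(1+|\nu|_\infty)^{2k}|\hat u_\nu|^2\le C\|u\|_k^2 .$$
Now let $J\ge0$ be the largest integer with $(2J)^d\le j/2$, so that $J+1\asymp j^{1/d}$. Define $W$ by $\hat u_\nu=0$ for $|\nu|_\infty<J$. These are at most $j/2$ real conditions.

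If $2k>d$, take $Pu=u$. The Cauchy–Schwarz inequality gives $A=Cj^{1-2k/d}$, and $B=0$.

If $2k\le d$, only $\epsilon>0$ remains to be considered. Let $Pu$ be the Fourier sum over $|\nu|_\infty\le R$, where $R=j^{1/d}/(n\epsilon)$. By (2.3) we may take
$$B=C\epsilon^{-d}R^{-2k}=C\epsilon^{2k-d}(N/j)^{2k/d},\qquad A=C\sum_{J\le|\nu|_\infty\le R}(1+|\nu|_\infty)^{-2k}.$$
For $2k<d$ we have $A\le CR^{d-2k}$, and so $NA/j\le CB$. For $2k=d$ we have $A\le C\log(1/(n\epsilon))$. In each case Lemma 3.2 gives the assertion. □

**Remark 3.4.** For $2k=d$, the bound (3.4) holds for any nonnegative membership functions in $H^k(0,1)$ that sum to one and each attain the value one. Indeed, the coefficients are then the values of $s$ at $N$ points. The proof of Lemma 3.2 with $Pu=u$ applies with the counting measure of these points in place of $w\,dx$.

### 3.3 Extremal knot sequences

Two constructions show that Theorem 3.3 cannot be improved. The second uses spline versions of Moser's truncated logarithm [13].

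**Theorem 3.5 (Sharpness).** *There is $n_0=n_0(d,r)$ such that, for both families, $n\ge n_0$, $1\le j\le N/2$ and $0\le\epsilon\le1/(8n)$, we have $\Lambda_j(n,\epsilon)\le C\,\Phi_j(n,\epsilon)$.*

*Proof.* We may assume $\epsilon>0$, because $\Lambda_j(n,0)\le\Lambda_j(n,\epsilon)$ and $\Phi_j$ is continuous at $\epsilon=0$. Put $J=\lceil j^{1/d}\rceil$. For large $n$ we have $J\le n-2r$.

*Equidistant interior knots.* Let $\epsilon\le h\le1/(8n)$, and take the interior knots $t_i=ih$ on every axis. The functions $b_i$ with $r\le i\le n-r$ are translates of a fixed function of $x/h$. Among their indices choose $J$ disjoint blocks of $M=\lfloor(n-2r)/J\rfloor\asymp n/J$ consecutive indices.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/4,3/4]$. For each block, form the function $v$ with coefficients $\chi((i-\frac12)/M)$, $i=1,\dots,M$, on that block and zero elsewhere. The $\nu$-th differences of these coefficients are $O(M^{-\nu})$. Hence $|v^{(\nu)}|\le C(Mh)^{-\nu}$ for $\nu\le k$. The supports have length at most $CMh$ and bounded overlap.

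The $J^d\ge j$ tensor products of these functions thus have bounded overlap and squared $H^k$ norms at most $C(Mh)^{d-2k}$. Their coefficient vectors are orthogonal and have squared length at least $cM^d$. The min-max principle gives
$$\lambda_j\le Ch^{d-2k}M^{-2k}\le Ch^{d-2k}(j/N)^{2k/d}.\tag{3.5}$$
The choice $h=1/(8n)$ settles the case $2k>d$, and $h=\epsilon$ settles $2k<d$.

*Geometric clusters.* Let $2k=d$ and $\mu=\min\{n/J,\log(1/(n\epsilon))\}$, so that $\Phi_j\asymp j/(N\mu)$. If $\mu\le16r^2$, then (3.5) suffices. Otherwise put
$$M=\Bigl\lfloor\frac n{16rJ}\Bigr\rfloor,\qquad L=\Bigl\lfloor\frac\mu{16r}\Bigr\rfloor,\qquad\rho_l=4^lM\epsilon .$$
Then $r\le L\le M$. Let $\Theta$ consist of $r$ equidistant points from $1$ to $2$. A *cluster* with center $z$ consists of the knots
$$z\pm i\epsilon\quad(1\le i\le M),\qquad z\pm\rho_l\theta\quad(1\le l\le L,\ \theta\in\Theta).$$
Its gaps are at least $\epsilon$. Since $4^L\le1/(n\epsilon)$, its diameter is at most $4M/n\le1/(4J)$.

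Divide $[0,1/2]$ into $J$ equal intervals and center a cluster in each. This uses $J(2M+2rL)\le n/2$ knots. Distribute the remaining interior knots evenly in $(1/2,1)$. Doing this on each axis gives an element of $T_\epsilon$. In case (T), a parity count shows that the intervals $z\pm[\rho_l,2\rho_l]$ are ramps.

Let $\phi$ be the even function that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and for which $-\phi'$ on $[1,2]$ is the B-spline of order $r-1$ with knots $\Theta$ and integral one. For every $d$-tuple $z$ of cluster centers,
$$u_z(x)=\sum_{l=1}^L\ \prod_{a=1}^d\phi\Bigl(\frac{x_a-z_a}{\rho_l}\Bigr)$$
is a controller.

For $1\le|\nu|\le k$, the derivative $\partial^\nu$ of the $l$-th summand has squared norm at most $C\rho_l^{d-2|\nu|}\le C$. It is supported in $\rho_l\le|x-z|_\infty\le2\rho_l$, and these sets are disjoint. Also $\|u_z\|_0\le C\sum_l\rho_l^{d/2}\le C$. Hence $\|u_z\|_k^2\le CL$.

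On the cube $|x-z|_\infty\le\rho_1$ we have $u_z=L$. By local linear independence, at least $M^d$ coefficients of $u_z$ equal $L$. The $J^d$ functions $u_z$ have disjoint supports, so for the same reason their coefficient vectors are orthogonal. Therefore
$$\lambda_j\le\frac{CL}{L^2M^d}\le\frac{Cj}{N\mu}.\qquad\square$$

With $J=1$ and $\epsilon$ small, the last construction also shows that the factor $n$ in Theorem 3.1 has the right order.

## 4 The Two-Input Case

In this section $d=2$, $k=1$, and the membership functions are triangular or trapezoidal. Section 3 gives $\Lambda_1(n,0)\asymp n^{-3}$. To find the constant, we first bound the oscillation that a given number of knots can produce. We then bound the number of coefficients that can be large at the same time.

### 4.1 Oscillation on a square

A *ramp space* with $p$ ramps consists of the continuous functions on an interval that are affine on each of $p$ given non-overlapping subintervals and constant on each component of the remainder. Both families span such a space. The restriction of a ramp space to a subinterval is again a ramp space.

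**Lemma 4.1.** *Let $X$ be a ramp space on $[0,1]$ with $p$ ramps. If $u\in X\otimes X$ is symmetric in its two variables, then*
$$|u(z,z)-u(z',z')|^2\le\tfrac34(2p+1)\,\|\nabla u\|_0^2\qquad(z,z'\in[0,1]).$$

*Proof.* By restriction and scaling we may assume $z=0$, $z'=1$ and $p\ge1$. Let the ramps be $I_1,\dots,I_p$, from left to right, with lengths $h_1,\dots,h_p$. For $0\le i,l\le p$, let $U_{i,l}$ be the value of $u$ after $i$ ramps in the first variable and $l$ ramps in the second. Put
$$e_l=U_{l,l-1}-U_{l-1,l-1},\qquad f_l=U_{l,l}-U_{l-1,l}.$$

On $I_l\times I_l$, the function $h_l\partial_1u$ is affine in $x_2$ and runs from $e_l$ to $f_l$. This cell contributes $(e_l^2+e_lf_l+f_l^2)/3$ to $\|\partial_1u\|_0^2$.

An affine function with value $f$ at one end of an interval has mean square at least $f^2/4$. Hence the cells $I_l\times I_{l+1}$ and $I_{l+1}\times I_l$ together contribute at least
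$$\frac{h_{l+1}}{4h_l}f_l^2+\frac{h_l}{4h_{l+1}}e_{l+1}^2\ \ge\ \frac12|f_le_{l+1}|\ \ge\ \frac13f_le_{l+1}.$$
By symmetry $\|\nabla u\|_0^2=2\|\partial_1u\|_0^2$. Adding the contributions gives
$$3\|\nabla u\|_0^2\ \ge\ e_1^2+\sum_{l=1}^p(e_l+f_l)^2+\sum_{l=1}^{p-1}(f_l+e_{l+1})^2+f_p^2 .$$
The $2p+1$ numbers that are squared here have sum $2\sum_l(e_l+f_l)$. By symmetry this equals $2(U_{p,p}-U_{0,0})$. The Cauchy–Schwarz inequality completes the proof. □

For a set $Q$ we write $u_Q$ for the mean of $u$ over $Q$ and $\|\nabla u\|_Q$ for the $L_2(Q)$ norm of the gradient.

**Lemma 4.2.** *Let $X_1,X_2$ be ramp spaces on the sides of a square $Q$, with $p_1,p_2\le n$ ramps. Every $u\in X_1\otimes X_2$ satisfies*
$$\sup_Q|u-u_Q|^2\le\Bigl(\tfrac32\sqrt{p_1p_2}+C\sqrt n\Bigr)\|\nabla u\|_Q^2 .$$

*Proof.* By scaling, let $Q=[0,1]^2$, and fix $x\in Q$. Choose an $L_2$-orthonormal basis $\psi_{a,0}=1,\psi_{a,1},\dots$ of $X_a$ with orthogonal derivatives, and put $\mu_{a,i}=\|\psi_{a,i}'\|_0^2$. Then $|u(x)-u_Q|^2\le\Gamma\|\nabla u\|_Q^2$, where
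$$\Gamma=\sum_{(i,l)\ne(0,0)}\frac{\psi_{1,i}(x_1)^2\,\psi_{2,l}(x_2)^2}{\mu_{1,i}+\mu_{2,l}} .$$
The terms with $l=0$ sum to at most one, because $|v(x_1)|\le\|v'\|_0$ whenever $v$ has mean zero. The same holds for the terms with $i=0$.

The remaining terms sum to $\int_0^\infty H_1H_2\,dz$, where $H_a(z)=\sum_{i\ge1}\psi_{a,i}(x_a)^2e^{-\mu_{a,i}z}$. Thus
$$\Gamma\le2+\sqrt{\Gamma_1\Gamma_2},\qquad\Gamma_a=\int_0^\infty H_a^2\,dz .$$
The function
$$g=\sum_{i,l\ge1}\frac{\psi_{a,i}(x_a)\psi_{a,l}(x_a)}{\mu_{a,i}+\mu_{a,l}}\ \psi_{a,i}\otimes\psi_{a,l}$$
is symmetric, has mean zero, and satisfies $g(x_a,x_a)=\|\nabla g\|_0^2=\Gamma_a$. By the trace and Poincaré inequalities, its mean over the diagonal is at most $C\|\nabla g\|_0$ in modulus. Lemma 4.1 now gives $\sqrt{\Gamma_a}\le\sqrt{3p_a/2}+C$, and the assertion follows. □

For each membership function choose a point $\xi_i^a$ with $b_i^a(\xi^a_i)=1$. We call the $N=n^2$ points $(\xi^1_i,\xi^2_l)$ *nodes*. The coefficients of a controller are its values at the nodes.

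Dyadic squares are taken half-open, except at the coordinate value $1$, so that each generation partitions $[0,1]^2$. Let $\#Q$ be the number of nodes in $Q$, and put $\sigma(Q)=\sqrt{\#Q}$.

**Lemma 4.3.** *Let $u$ be a controller with $\|u\|_1=1$, and let $Q'\subset Q$ be dyadic squares. Then*
$$\sup_Q|u-u_Q|\le\sqrt{\tfrac32\sigma(Q)}+Cn^{1/4},\tag{4.1}$$
$$|u_{Q'}-u_Q|\le\sqrt{\tfrac32\bigl(\sigma(Q)-\sigma(Q')\bigr)}\ \|\nabla u\|_{Q\setminus Q'}+Cn^{1/4}.\tag{4.2}$$

*Proof.* Let $n_a$ and $n_a'$ count the points $\xi_i^a$ in the $a$-th sides of $Q$ and $Q'$. An open interval containing $q$ of these points meets at most $q+1$ ramps. Since $\sigma(Q)=\sqrt{n_1n_2}$, Lemma 4.2 gives (4.1).

For (4.2) we may assume that $Q'$ and $Q$ have side lengths $h<H$. On each axis, removing the side of $Q'$ from that of $Q$ leaves a component of length at least $\max\{h,H/4\}$. Hence there is an open square $R\subset Q\setminus Q'$ of this side length which touches $Q'$ at a corner and whose sides are disjoint from those of $Q'$. Let $R'\subset R$ be the square of side $h$ at that corner.

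The scale-invariant Poincaré inequality gives $|u_{Q'}-u_{R'}|\le C$ and $|u_R-u_Q|\le C$. To bound $|u_{R'}-u_R|$, apply Lemma 4.2 on $R$, where $p_a\le n_a-n_a'+1$. It remains to note that
$$\sqrt{(n_1-n_1')(n_2-n_2')}\le\sqrt{n_1n_2}-\sqrt{n_1'n_2'}$$
by the Cauchy–Schwarz inequality. □

### 4.2 The exact constant

Let $\kappa$ be the norm of the integral operator on $L_2(0,1)$ with kernel $1-\sqrt{\max\{z,z'\}}$. This operator is compact and positive semidefinite. After the substitution $z=\sigma^2$, the equation for its largest eigenvalue becomes
$$-\kappa\,U''(\sigma)=2\sigma\,U(\sigma),\qquad U'(0)=U(1)=0.\tag{4.3}$$
This is the classical equation for a column buckling under its own weight. Its solution is $U(\sigma)=\sqrt\sigma\,J_{-1/3}(\zeta\sigma^{3/2})$, where $\zeta=1.866\ldots$ is the first positive zero of $J_{-1/3}$. Hence $\kappa=8/(9\zeta^2)$.

**Theorem 4.4 (Exact constant).** *For two inputs, the $H^1$ penalty, and triangular or trapezoidal membership functions,*
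$$\lim_{n\to\infty}n^3\Lambda_1(n,0)=\frac2{3\kappa}=\frac34\zeta^2 .$$

*Proof.* Steps 1–3 give the lower bound. Let $u$ be a controller with arbitrary knots and $\|u\|_1=1$. Fix $0<\eta<1/2$, and let $n$ be so large that $\eta N\ge1$.

*Step 1: a tree of squares.* Call a dyadic square $Q$ *heavy* if $\#Q>2\eta N$, and *light* otherwise. For heavy $Q$, consider the dyadic subsquares containing at least $\#Q-\eta N$ nodes. Each contains more than half of the nodes of $Q$, and at least two nodes. They therefore form a finite chain. Denote its smallest member by $Q'$.

Let $\mathcal F$ be the smallest family that contains $[0,1]^2$ and, with each $Q$, the heavy children of $Q'$. The sets $Q\setminus Q'$, $Q\in\mathcal F$, are pairwise disjoint. A child of $Q'$ has fewer than $\#Q-\eta N$ nodes, so each node lies in at most $1/\eta$ members of $\mathcal F$. Put
$$L_Q=\sigma(Q)-\sigma(Q'),\qquad E_Q=\|\nabla u\|_{Q\setminus Q'},\qquad F(\xi)=\sum_{Q\in\mathcal F:\ \xi\in Q'}\sqrt{L_Q}\,E_Q .$$
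Then $\sum_QE_Q^2\le1$ and $L_Q\le\sqrt\eta\,n$.

*Step 2: the values at the nodes.* Let $Q_1\supset\dots\supset Q_q$ be the members of $\mathcal F$ containing a node $\xi$. Let $Y$ be the smallest dyadic square containing both $\xi$ and $Q_q'$, and let $Z$ be its child containing $\xi$. Then $Z$ is light. If $Y=Q_q'$, this follows from the definition of $q$. Otherwise it follows from $Z\subset Q_q\setminus Q_q'$.

We pass from $u_{Q_1}$, which has modulus at most one, to $u(\xi)$ through the means over
$$Q_1,\ Q_1',\ Q_2,\ \dots,\ Q_{q-1}',\ Q_q,\ Y,\ Z .$$
The steps from $Q_i$ to $Q_i'$ are bounded by (4.2). The steps from $Q_i'$ to $Q_{i+1}$ and from $Y$ to $Z$ go from a square to a child, and cost at most $C$ by Poincaré's inequality. By (4.2) and (4.1), the steps from $Q_q$ to $Y$ and from $Z$ to $\xi$ cost at most $C\eta^{1/4}\sqrt n+Cn^{1/4}$. Altogether,
$$|u(\xi)|\le\sqrt{3/2}\,F(\xi)+C\eta^{1/4}\sqrt n+C\eta^{-1}n^{1/4}.\tag{4.4}$$

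*Step 3: counting the nodes.* Since $\sum_QE_Q^2\le1$, the sum $\sum_\xi F(\xi)^2$ is at most the spectral norm of the matrix
$$G(\xi,\xi')=\sum_{Q\in\mathcal F:\ \xi,\xi'\in Q'}L_Q .$$
With $D(\xi)=G(\xi,\xi)$ we have $0\le G(\xi,\xi')\le\min\{D(\xi),D(\xi')\}$.

For $Q\in\mathcal F$, define $D_Q$ like $D$, using only the members of $\mathcal F$ contained in $Q$. We claim that every nonempty set $A$ of nodes in $Q$ satisfies
$$\min_AD_Q\le\sigma(Q)-\sqrt{|A|}.\tag{4.5}$$
We argue by induction from the leaves of $\mathcal F$.

- If $A\not\subset Q'$, the left side is zero.
- If $A\subset Q'$ and $A$ meets a light child of $Q'$, the left side is $L_Q$. Then (4.5) follows from $|A|\le\#Q'$.
- Otherwise $A$ is the union of nonempty parts $A_Z$ lying in heavy children $Z$ of $Q'$. Put $\mu=\min_AD_Q-L_Q\ge0$. By induction, $\sigma(Z)\ge\mu+\sqrt{|A_Z|}$. Hence
$$\sigma(Q')^2\ge\sum_Z\bigl(\mu+\sqrt{|A_Z|}\bigr)^2\ge\bigl(\mu+\sqrt{|A|}\bigr)^2,$$
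which is (4.5).

Number the nodes $\xi_1,\dots,\xi_N$ so that $D$ is nonincreasing. Applied to the unit square, (4.5) gives $D(\xi_i)\le n-\sqrt i$. Thus
$$0\le G(\xi_i,\xi_l)\le n\bigl(1-\sqrt{\max\{z,z'\}}\bigr)\qquad\text{for } z\in\Bigl(\frac{i-1}N,\frac iN\Bigr],\ z'\in\Bigl(\frac{l-1}N,\frac lN\Bigr].$$
Identifying vectors with step functions, we obtain $\|G\|\le nN\kappa=\kappa n^3$. By (4.4), the coefficient vector of $u$ satisfies
$$|\alpha|\le n^{3/2}\Bigl(\sqrt{3\kappa/2}+C\eta^{1/4}+C\eta^{-1}n^{-1/4}\Bigr).$$
Letting first $n\to\infty$ and then $\eta\to0$ gives $\liminf n^3\Lambda_1(n,0)\ge2/(3\kappa)$.

*Step 4: extremal knots.* On both axes take triangular membership functions with the knots $0$ and $\rho_l=\theta^{n-1-l}$, $1\le l\le n-1$, where $0<\theta<1$. With $U$ from (4.3), put
$$\phi_l(z)=(1-z/\rho_l)_+,\qquad c_l=U\Bigl(\frac ln\Bigr)-U\Bigl(\frac{l+1}n\Bigr),\qquad u=\sum_{l=1}^{n-1}c_l\,\phi_l\otimes\phi_l .$$
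The gradient of each $\phi_l\otimes\phi_l$ has squared norm $2/3$. The inner product of two different gradients is $O(\theta)$.

Let $\theta\to0$ with $n$ fixed. Then $\|u\|_0^2\to c_{n-1}^2/9$, and the coefficient $\alpha_{il}$ tends to $U(\max\{i,l\}/n)$. Therefore
$$\Lambda_1(n,0)\le\frac{\frac23\sum_lc_l^2+\frac19c_{n-1}^2}{\sum_{l=1}^n(2l-1)\,U(l/n)^2}=\frac{2+o(1)}{3n^3}\cdot\frac{\int_0^1U'^2\,d\sigma}{\int_0^12\sigma U^2\,d\sigma}=\frac{2+o(1)}{3\kappa n^3}.$$
Triangular membership functions are $H^1$ limits of trapezoids with shrinking plateaus. Hence the same upper bound holds in case (T). □

## 5 Smoothing with Vanishing Knot Separation

For small $\epsilon>0$, the set $T_\epsilon$ is nonempty and compact. The functional in (2.2) is continuous, and it is coercive in $\alpha$ by Theorem 3.3. Thus minimizers exist. We now let $\beta$ and $\epsilon$ tend to zero.

Write $\mathcal R(s)$ for the Euclidean norm of the residual with exact data. As in [5], $\gamma$ and $\delta$ bound the Euclidean errors in the sampling points and in the values. Perturbed points are assumed to lie in $\bar\Omega$.

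**Theorem 5.1 (Convergence).** *Let $2k>d$, and suppose that $\mathcal R$ attains its minimum $\varrho$ over the controllers with knots in $T_0$. Let $\beta_\ell,\epsilon_\ell\to0$ be positive. Let $s_\ell$ minimize (2.2) with these parameters and with data whose noise levels satisfy $\delta_\ell+\sqrt{\gamma_\ell}=O(\beta_\ell)$.*

*Then the parameters of $s_\ell$ are bounded. Along any subsequence on which they converge, $s_\ell$ converges uniformly to a function $s_*$ with $\mathcal R(s_*)=\varrho$. Off the limiting knot hyperplanes, $s_*$ is given by (2.1) with the limiting parameters, where knots may coincide.*

*Proof.* Constants here may depend on the data and on the constant in the noise condition. Since $2k\ge d+1$, the space $H^k(\Omega)$ embeds in $C^{1/2}(\bar\Omega)$. The noisy residual norm $\mathcal R_\ell$ therefore satisfies
$$|\mathcal R_\ell(s)-\mathcal R(s)|\le\delta_\ell+C\sqrt{\gamma_\ell}\,\|s\|_k\le C\beta_\ell(1+\|s\|_k).$$
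A fixed minimizer of $\mathcal R$ is admissible for large $\ell$. Comparison with it gives
$$\mathcal R_\ell(s_\ell)^2+\beta_\ell\|s_\ell\|_k^2\le\varrho^2+C\beta_\ell .$$
On the other hand, $\mathcal R(s_\ell)\ge\varrho$ implies
$$\mathcal R_\ell(s_\ell)^2\ge\varrho^2+2\varrho\bigl(\mathcal R_\ell(s_\ell)-\varrho\bigr)\ge\varrho^2-C\beta_\ell(1+\|s_\ell\|_k).$$
Thus $\|s_\ell\|_k$ is bounded and $\mathcal R(s_\ell)\to\varrho$. Theorem 3.3 with $\epsilon=0$ bounds the coefficients.

If the parameters converge, then $s_\ell$ converges off the limiting knot hyperplanes to the function given by (2.1). The convergence is uniform on $\bar\Omega$, because the $s_\ell$ are equicontinuous. □

The condition on $\gamma$ is stronger than in [5, Theorem 3.5]. That theorem uses a Lipschitz constant of the membership functions, which is not uniform as $\epsilon\to0$.

If $2k=d$ and $\gamma_\ell=0$, the same comparison bounds $\|s_\ell\|_k$, and Theorem 3.3 still bounds the coefficients. Nevertheless convergence can fail. It is known that unconstrained Sobolev smoothing produces spikes when $2k\le d$ (see [14] for $k=1$). The next theorem shows that this also happens with a fixed number of rules.

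**Theorem 5.2 (Failure of convergence).** *Let $2k\le d$ and $n>r$. For either family there are exact data and a controller $\bar g$ with the following properties.*

1. *Some controller with knots in $T_0$ interpolates the data, whereas $\mathcal R(\bar g)=1$.*
2. *For all positive sequences $\beta_\ell,\epsilon_\ell\to0$, every sequence $s_\ell$ of minimizers of (2.2) converges to $\bar g$ pointwise on $(0,1]^d$. It has no uniformly convergent subsequence.*

*Proof.* *The data.* Choose a one-input controller $g$ with $n-1$ membership functions and all interior knots in $(1/2,1)$. We require that $g$ vanish on its first knot interval and be given by different polynomials on adjacent knot intervals. In case (B), take the sum of the truncated powers $(z-\theta)_+^{r-1}$ over the interior knots $\theta$. In case (T), take the coefficients $0,1,2,\dots$

Let $X$ be the span of the membership functions of $g$, and put $\bar g(x)=\sum_ag(x_a)$. Choose $M$ so large that each knot interval of $g$ contains $2nr$ multiples of $1/M$ in its interior. On the grid $\{0,1/M,\dots,1\}^d$ prescribe the values of $\bar g$, except at the origin, where we prescribe $1$. Since $\bar g(0)=0$, we have $\mathcal R(\bar g)=1$.

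In case (B), a *cap* is a function $(1-z/t)_+^{r-1}$ with $0<t\le1/M$. In case (T), a cap is a continuous function that equals one on $[0,t']$, is affine on $[t',t]$ and vanishes afterwards, where $0\le t'<t\le1/M$.

For any caps $\phi_1,\dots,\phi_d$, the function $\bar g+\bigotimes_a\phi_a$ interpolates the data. It is a controller with knots in $T_0$ or, if some $t'=0$, an $H^1$ limit of such interpolating controllers. This proves the first assertion. The two summands have disjoint supports, so comparison in (2.2) gives
$$\mathcal R(s_\ell)\to0,\qquad\limsup_\ell\|s_\ell\|_k^2\le\|\bar g\|_k^2+\Bigl\|\bigotimes_a\phi_a\Bigr\|_k^2\quad\text{for all caps}.\tag{5.1}$$

*The limiting knots.* Take any subsequence, and pass to a further one along which the knots converge. Let $v_\ell$ be the restriction of $s_\ell$ to a coordinate axis. Then $v_\ell(0)\to1$, and $v_\ell\to g$ at the other grid points.

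The function $v_\ell$ has fewer than $2n$ interior knots. Hence the interior of each knot interval of $g$ contains a run of $r$ consecutive grid points whose convex hull contains no knot of $v_\ell$. After passing to a subsequence, we may choose one such run per interval independently of $\ell$. The polynomial piece of $v_\ell$ on each run converges to the corresponding piece of $g$.

For large $\ell$, there is therefore a knot of $v_\ell$ between any two consecutive runs. As $v_\ell(0)\to1$, there is also an interior knot before the first run. In case (T) there are at least two, since $v_\ell$ is constant up to its first interior knot. This accounts for all available knots, so each of these counts is exact.

The pieces on consecutive runs thus differ by a polynomial $c_\ell(z-\theta_\ell)^{r-1}$, where $\theta_\ell$ is the knot between them. This polynomial converges to the nonzero difference of the corresponding pieces of $g$. Hence $\theta_\ell$ converges to the corresponding knot of $g$.

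*The shape of the minimizers.* Let $\phi_a^\ell$ be the first membership function of $s_\ell$ on axis $a$. Up to the end of the first run we have $v_\ell=(1+o(1))\phi_a^\ell+o(1)$. It follows that $\phi_a^\ell(1/M)\to0$. By monotonicity, $\phi_a^\ell\to0$ on $[1/M,1]$.

A basis of the space on axis $a$ consists of $\phi_a^\ell$ and the $n-1$ membership functions with interior knots $\theta_\ell$. The latter converge uniformly to a basis of $X$. Elements of $X$ are determined by their values at the nonzero grid points. Therefore the matrices of grid values of these bases converge to a matrix of full column rank, and so do their tensor products. Since $\mathcal R(s_\ell)\to0$, we conclude that
$$s_\ell-\bar g-\bigotimes_a\phi_a^\ell\to0\quad\text{uniformly on }\bar\Omega.\tag{5.2}$$

*Collapse.* Suppose that the support of $\phi_a^\ell$ does not shrink to $\{0\}$ for any $a$. Then each $\phi_a^\ell$ converges in $L_2$ to a nonzero function $\phi_a$. By (5.1) and (5.2), $s_\ell$ converges weakly in $H^k$ to $\bar g+\bigotimes_a\phi_a$. In particular no $\phi_a$ has a jump, so each is a cap.

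Apply (5.1) to the caps $\phi_a(2\,\cdot)$, extended by zero. Weak lower semicontinuity gives
$$\Bigl\|\bigotimes_a\phi_a\Bigr\|_k\le\Bigl\|\bigotimes_a\phi_a(2\,\cdot)\Bigr\|_k .$$
However, the dilation multiplies the squared norm of the derivative $\partial^\nu$ by $2^{2|\nu|-d}$. This factor is at most one for $|\nu|\le k$ and less than one for $\nu=0$, a contradiction.

Hence some support shrinks to $\{0\}$, and (5.2) gives $s_\ell\to\bar g$ on $(0,1]^d$. The initial subsequence was arbitrary, so the whole sequence converges. Finally, $s_\ell(0)\to1\ne\bar g(0)$ rules out a uniformly convergent subsequence. □

## 6 Extensions and Open Problems

For the trapezoids and the $H^1$ penalty used in [5], the results depend on the number of inputs as follows.

| Inputs | $\inf_{\mathbf t}\lambda_1(S(\mathbf t))$ | Smoothing with $\beta,\epsilon\to0$ |
|---|---|---|
| $d=1$ | $\asymp n^{-1}$ | converges as in Theorem 5.1 |
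| $d=2$ | $(\frac34\zeta^2+o(1))\,n^{-3}$ | fails for some exact data ($n\ge3$) |
| $d\ge3$ | $0$ | fails for some exact data ($n\ge3$) |

The estimates hold for every knot sequence, but they are sharp only in the worst case. We have no explicit two-sided estimate for each individual sequence.

The exact constant is known only for the smallest singular value with two inputs and piecewise linear membership functions. An extension to higher orders would need a replacement for the sum of squares in Lemma 4.1.

For $2k<d$ the penalty does not bound the coefficients uniformly in the knots. We have not determined for which choices of $\beta$ and $\epsilon$ the coefficients of the actual minimizers remain bounded.
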